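# When Stretching Suffices: Matching versus Black Boxes on Random Response Surfaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Parikh, Rudin and Volfovsky conjectured that a learned linear stretch followed by almost-exact matching is enough for most datasets. We prove an average-case form of this conjecture in high dimensions. The response surfaces are arbitrary bounded Lipschitz functions of any number of linear indices with independent Gaussian coefficients, and outcomes are discrete or noisy. The covariates, scaled to unit length, may follow any distribution. That distribution enters only through an effective dimension $d$ and a rate of near-duplicates.

When near-duplicates are rare, no learner with $n$ samples improves appreciably on an oracle that sees $O(1+n/d)$ of the indices. Given the covariate distribution, any fitted black box can therefore be converted into a stretch of rank $O(1+n/d)$. In a randomized trial with $n=o(d\log n)$, matching $n^{o(1)}$ further units on this stretch estimates conditional treatment effects as accurately as the black box, up to a vanishing term. Observational studies add a bias bounded by a product of nuisance errors. Examples show that the order of the rank is optimal and that the bias cannot be dropped.

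## 1 Introduction

An analyst who estimates a treatment effect by matching can point to the units behind each estimate, and a domain expert can check whether they are comparable. A neural network or a forest offers nothing similar, but it can fit far richer functions. To choose between the two, the analyst needs to know how much accuracy matching gives up.

Parikh, Rudin and Volfovsky (2022) introduced MALTS, which learns a linear stretch of the covariates on a training set and matches on it in an estimation set. In their experiments it was about as accurate as the black boxes it was compared with. They conjectured that combining a stretch with almost-exact matching "should suffice for most datasets." Their theorems control the generalization of a training loss and make no comparison with other learners.

Such a comparison cannot rest on expressive power. Matches become scarce once more than about $\log n$ directions are stretched, while a response surface may depend on all $p$ covariates in a complicated way. *We show that, in a broad random model, the part of the surface that a stretch misses is a part that no method can learn.*

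For a concrete case, take a trial with a binary outcome and $p$ binary covariates that are balanced and four-wise independent, with arbitrary higher-order dependence. Let the outcome probabilities come from a network of any width and depth, whose first layer has Gaussian weights and whose remaining layers form a Lipschitz map. Train any learner on $n=100p$ units. The learner may know all layers except the first and may use unlimited computation. For each tolerance, our results give a stretch whose rank does not grow with $p$ and whose matching estimator is within that tolerance of the learner's risk for large $p$.

The comparisons are averages over the Gaussian weights. Our stretches may rotate the covariates, and our matched groups are formed by rounding the stretched covariates. We make no claim about diagonal stretches or about running time.

Section 3 sets up the model and bounds the error of a matching estimator by the quality of its groups. Section 4 describes two ways to learn the stretch. Section 5 proves the main result (Theorem 2), a limit on all learners that holds for every covariate distribution on the sphere, and derives the guarantees for matching. Section 6 shows where stretching stops being enough.

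## 2 Related work

Matching on all covariates deteriorates quickly with dimension (Abadie and Imbens, 2006; Cytrynbaum, 2026). Learned metrics are one response. Besides MALTS, the closest method to ours is Model-to-Match (Lanners et al., 2023), which turns a fitted model into a stretch. Its consistency theorem requires the stretch to retain every relevant covariate. Conn and Li (2019) compare a learned bandwidth matrix with the best bandwidth matrix. Minimax results for treatment effects (Gao and Han, 2020; Kennedy et al., 2024) compare with all estimators, but in fixed dimension. We compare with all estimators in high dimension, and we do not assume that few directions matter.

The closest results to Theorem 2 come from learning theory. For covariates uniform on the sphere, rotation-invariant kernel methods learn only low-degree polynomials (Ghorbani et al., 2021). For Gaussian covariates and $n$ proportional to $p$, Cui et al. (2023) predicted, and Camilli et al. (2025) proved, that wide random networks reduce to generalized linear models. Ng (2004), Li et al. (2021) and Abbe and Boix-Adserà (2022) derive lower bounds from symmetries of the learner. These results restrict the learner or rely on special covariate distributions and targets. Theorem 2 allows any learner, any distribution on the sphere, and any bounded Lipschitz function on top of the random layer.

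Several ingredients are borrowed. Rounding is coarsened exact matching (Iacus et al., 2012). Directions are ranked by the expected gradient outer product, as in Constantine et al. (2014) and Trivedi et al. (2014). Our conditions on pairs of covariate vectors resemble those of Diaconis and Freedman (1984). Product-form bias bounds are familiar from doubly robust estimation (Antonelli et al., 2018; Kennedy, 2023). The main proof uses a martingale embedding (see Eldan et al., 2020), the information bound of Russo and Zou (2016) and Xu and Raginsky (2017), and the tangent kernel of Jacot et al. (2018). The step we believe to be new is to split the martingale along the spectrum of that kernel, which reduces the problem to a calculation about two covariate vectors.

## 3 Framework

Each unit has covariates $X\in\mathbb R^p$, a treatment $T\in\{0,1\}$ and an outcome $Y$. We assume ignorability, and we assume $|X|=1$, where $|\cdot|$ is the Euclidean norm. The law $P_X$ is otherwise arbitrary. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(P_X)$, and $\|\cdot\|_1$ for the $L^1(P_X)$ norm.

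**Definition 1 (Effective Dimension and Near-Duplicate Rate).** For independent $X,X'\sim P_X$, let
$$d=\frac1{\mathbb E(X^\top X')^2},\qquad \nu=\mathbb E|X^\top X'|^3 .$$

For four-wise independent uniform signs divided by $\sqrt p$, and for the uniform law on the sphere, $d=p$ and $\mathbb E(X^\top X')^4\le3/p^2$. Hence $\nu\le 3p^{-3/2}$ in both cases. In general, for any $\delta>0$,
$$n\nu\le \delta n/d+n\,\mathbb P(|X^\top X'|>\delta).$$
So when $n/d$ is bounded, $n\nu$ is small unless a query can expect to find training units that are noticeably aligned with it.

**Definition 2 (Random Response Surfaces).** Fix any $q\ge1$, and let $W\in\mathbb R^{q\times p}$ have independent $N(0,1)$ entries. Given $W$, units are i.i.d., $X\sim P_X$, and $(T,Y)$ is drawn from a fixed conditional law given $WX$. Write
$$\pi(x)=f_\pi(Wx),\qquad \mu_t(x)=f_t(Wx),\qquad \tau(x)=f_\tau(Wx),\quad f_\tau=f_1-f_0,$$
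for the propensity score, the mean outcome in arm $t$, and the conditional average treatment effect (CATE). With $Z\sim N(0,I_q)$, we assume the following.

1. The four links $f_\pi,f_0,f_1,f_\tau$ are $L$-Lipschitz, where $L\ge1$.
2. $0\le f_0,f_1\le1$, $\ \eta\le f_\pi\le1-\eta$ for some $\eta>0$, and $\operatorname{Var}(Y\mid X,T,W)\le1$.
3. When $(T,Y)$ is drawn given $Z$, the mutual information $I(Z;T,Y)$ is at most $b$, where $b>0$.

Condition 3 excludes outcomes of infinite precision. It holds with $b=\log(2k)$ if $Y$ takes $k$ values, and with $b=\log2+\frac12\log(1+\sigma^{-2})$ under additive $N(0,\sigma^2)$ noise. For each $x$ the vector $Wx$ is standard normal. None of our bounds depends on $q$.

A *black box* is any measurable, possibly randomized, map from a training set of $n$ units to four functions $g_\pi,g_0,g_1,g_\tau$ with values in $[-1,1]$. It may know $P_X$ and the links. Its risks are
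$$R_j=\mathbb E\|g_j-f_j(W\cdot)\|^2,\qquad j\in\{\pi,0,1,\tau\},$$
where the expectation covers $W$ and the data.

### 3.1 Match Quality and Treatment Effect Estimation

A *stretch* is a matrix $M\in\mathbb R^{m\times p}$. Two units are matched if $\lfloor Mx\rfloor=\lfloor Mx'\rfloor$, with rounding applied coordinatewise. Given an estimation set of $N$ further units, let $\hat\tau(x)$ be the treated mean minus the control mean in the matched group of $x$. An empty mean is set to zero.

**Definition 3 (Match Error).** The match error of $M$ for a function $F$ is its average variance within groups,
$$e_M(F)=\mathbb E_X\operatorname{Var}\big(F(X)\mid\lfloor MX\rfloor\big)=\min_c\|F-c(\lfloor M\cdot\rfloor)\|^2 .$$

Throughout, $\varepsilon\in(0,1/2]$ is a tolerance and $K_m=(9L\varepsilon^{-3/2})^m$.

**Theorem 1 (CATE Bound from Match Errors).** *Fix $W$ and a stretch with $\mathbb E_X|MX|^2\le mL^2/\varepsilon^2$, and let $N\ge K_m/(\eta\varepsilon)$. There is a function $\beta$, the confounding bias within groups, such that*
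$$\mathbb E\|\hat\tau-\tau-\beta\|^2\le e_M(\tau)+24\varepsilon,\qquad 
\|\beta\|_1\le\frac{\sqrt{e_M(\pi)}}{\eta}\Big(\sqrt{e_M(\mu_0)}+\sqrt{e_M(\mu_1)}\Big).$$
*In particular, $\beta=0$ in a randomized trial, where $\pi$ is constant.*

The proof is in Appendix A. It remains to find a stretch with few rows and small match errors.

## 4 Learning the Stretch

Set
$$r=\left\lceil\frac{64L^4\,nb}{\varepsilon^2d}\right\rceil. \tag{1}$$

**Converting a black box.** Let $\mathcal H$ be the set of functions $x\mapsto c(\lfloor Ax\rfloor)$ with
$$A\in\mathbb R^{r\times p},\qquad \mathbb E_X|AX|^2\le rL^2/\varepsilon^2,\qquad c:\mathbb Z^r\to[-1,1].$$
For each of the four fitted functions $g$, do the following.

1. Project $g$ in $L^2(P_X)$ onto the closed convex hull of $\mathcal H$. Call the result $\hat g$.
2. From a fixed dense sequence of finite convex combinations of elements of $\mathcal H$, take the first one within $\varepsilon/4$ of $\hat g$.
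3. Draw $\lceil1/\varepsilon\rceil$ elements independently according to its weights, and keep their matrices $A$.

Stack all the matrices to form $M$. It has $m=4\lceil1/\varepsilon\rceil r$ rows and satisfies the moment condition of Theorem 1. The conversion uses only the fitted functions, $P_X$ and the constants in (1). The black box is then discarded, and every estimate is a difference of observed group means.

**Training on the matching loss.** The stretch can also be learned directly, in the spirit of MALTS. For $A\in\mathbb R^{2r\times p}$, group the training units by $\lfloor AX\rfloor$. Merge into one group all unit cubes that miss the centered ball of radius $L\varepsilon^{-3/2}\sqrt{2r}$. Choose $A$ to minimize the sum of squared differences between each outcome and the mean outcome of its group and arm. Let $\tilde\mu_0,\tilde\mu_1$ be the resulting means. Once $r$ is chosen, this procedure uses neither a black box nor $P_X$.

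## 5 Accuracy of Learned Stretches

We first show that only a few indices are worth learning, and then analyze the two procedures.

**Definition 4 (Leading Indices).** Let $f:\mathbb R^q\to[-1,1]$ be $L$-Lipschitz, and let $\Gamma=\mathbb E[\nabla f(Z)\nabla f(Z)^\top]$. Let $\Pi$ project onto the span of $\min(r,q)$ leading eigenvectors of $\Gamma$, and put $\Pi^\perp=I-\Pi$. Define
$$\bar f(z)=\mathbb E f(\Pi z+\Pi^\perp Z),\qquad F(x)=f(Wx),\qquad \bar F(x)=\bar f(Wx).$$

Thus $\bar F$ depends on at most $r$ linear functions of $x$. The remainder $F-\bar F$ need not be small. It may carry nearly all the variance of $F$.

**Theorem 2 (The Remainder Cannot Be Learned).** *Let $P_X$ be any law on the unit sphere, let the $n$ training units follow Definition 2, and let $f$ be as in Definition 4. For any integer $r\ge1$, put*
$$\Delta=L^2\sqrt{32\,nb\Big(\frac1{rd}+\nu\Big)} .$$
*Let $g$ be any square-integrable random element of $L^2(P_X)$ computed from the training set, the matrix $\Pi W$ and independent randomness. Then*
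$$\big(\mathbb E\langle g,F-\bar F\rangle\big)^2\le\Delta\;\mathbb E\|g\|^2, \tag{2}$$
*and*
$$\mathbb E\|g-F\|^2\ \ge\ \mathbb E\|\bar F-F\|^2-\Delta . \tag{3}$$

The benchmark in (3) equals $\mathbb E(f(Z)-\bar f(Z))^2$, whatever the covariate distribution. The proof rests on the following inequality.

**Lemma 3 (Information Bound for Stochastic Integrals).** *Let $(B_s)_{0\le s\le1}$ be a standard Brownian motion in $\mathbb R^k$, independent of a random variable $W_0$. Let $J_s$ be uniformly bounded linear maps from $\mathbb R^k$ to a separable Hilbert space, progressively measurable for the filtration generated by $W_0$ and $B$. Put*
$$U=\int_0^1J_s\,dB_s,\qquad \Lambda=\mathbb E\int_0^1\operatorname{tr}\big[(J_s^*J_s)^2\big]\,ds .$$
*If $I(D;B\mid W_0)\le\mathcal I$ and $g=g(D,W_0)$ is square-integrable, then*
$$\big(\mathbb E\langle g,U\rangle\big)^2\le\sqrt{32\,\mathcal I\Lambda}\;\mathbb E\|g\|^2 .$$

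**Proof (Lemma 3).** Fix $\theta>0$, and let $Q_s$ be the spectral projection of the matrix $J_s^*J_s$ onto $[0,\theta]$. Write $U=U_1+U_2$, where
$$U_1=\int_0^1J_sQ_s\,dB_s,\qquad U_2=\int_0^1J_s(I-Q_s)\,dB_s .$$

Every eigenvalue $\lambda>\theta$ satisfies $\lambda\le\lambda^2/\theta$. The Itô isometry therefore gives $\mathbb E\|U_2\|^2\le\Lambda/\theta$.

For a fixed vector $v$, the martingale with terminal value $\langle v,U_1\rangle$ has quadratic variation at most $\theta\|v\|^2$. Hence
$$\mathbb E\big[\exp\big(\langle v,U_1\rangle-\theta\|v\|^2/2\big)\,\big|\,W_0\big]\le1 .$$
The Donsker–Varadhan inequality states that $\mathbb E_P\,\psi\le \mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^\psi$. Apply it conditionally on $W_0$, with $P$ the joint law of $(D,B)$ and $P'$ the product of its marginals. Take $\psi=a\langle g,U_1\rangle-a^2\theta\|g\|^2/2$ for real $a$. Under $P'$, $g$ is independent of $U_1$, so $\mathbb E_{P'}e^\psi\le1$. Averaging over $W_0$ gives
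$$a\,\mathbb E\langle g,U_1\rangle\le\mathcal I+\tfrac12a^2\theta\,\mathbb E\|g\|^2 .$$

Optimize over $a$, and bound the contribution of $U_2$ by Cauchy–Schwarz:
$$|\mathbb E\langle g,U\rangle|\le\big(\sqrt{2\theta\mathcal I}+\sqrt{\Lambda/\theta}\big)\big(\mathbb E\|g\|^2\big)^{1/2}.$$
The infimum of the first factor over $\theta$ is $2(2\mathcal I\Lambda)^{1/4}$. ∎

**Proof (Theorem 2).**

*Step 1: the remainder is a stochastic integral.* Let $W_0=\Pi W$. Realize $W$ as the endpoint $W_1$ of
$$W_s=W_0+\Pi^\perp B_s,$$
where $B$ is a standard Brownian motion in $\mathbb R^{q\times p}$ independent of $W_0$. Generate the data from $W$ using independent randomness. For $s<1$ define
$$h_s(z)=\mathbb E f\big(z+\sqrt{1-s}\,\Pi^\perp Z\big),$$
and let $u_s$ be the gradient of $h_s$ along the range of $\Pi^\perp$. Then $|u_s|\le L$.

Because $|x|=1$, the process $B_sx$ is a standard Brownian motion in $\mathbb R^q$. So $h_s(W_sx)$ is a martingale that runs from $\bar F(x)$ to $F(x)$, and Itô's formula gives
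$$F(x)-\bar F(x)=\int_0^1u_s(W_sx)^\top(dB_s)\,x .$$
By the stochastic Fubini theorem, $F-\bar F=\int_0^1J_s\,dB_s$ in $L^2(P_X)$, where $J_s$ sends a matrix $\Xi$ to the function $x\mapsto u_s(W_sx)^\top\Xi x$. The Hilbert–Schmidt norm of $J_s$ is at most $L$.

*Step 2: reduction to pairs.* The operator $J_sJ_s^*$ has the kernel
$$\Theta_s(x,x')=(x^\top x')\;u_s(W_sx)^\top u_s(W_sx'),$$
so $\operatorname{tr}[(J_s^*J_s)^2]=\mathbb E_{X,X'}\Theta_s(X,X')^2$.

Fix $x,x'$ and put $\rho=x^\top x'$. The pair $(W_sx,W_sx')$ is distributed as $(\Sigma^{1/2}G,\Sigma^{1/2}G')$. Here $\Sigma=\Pi+s\Pi^\perp$, and $G,G'$ are standard normal vectors with cross-covariance $\rho I$. Let $\Phi(G)=u_s(\Sigma^{1/2}G)\,u_s(\Sigma^{1/2}G)^\top$, and let $\Phi_k$ be its component of Hermite degree $k$. Since $\|\Phi\|_F\le L^2$,
$$\mathbb E\big(u_s(W_sx)^\top u_s(W_sx')\big)^2=\mathbb E\operatorname{tr}[\Phi(G)\Phi(G')]=\sum_{k\ge0}\rho^k\,\mathbb E\|\Phi_k\|_F^2\le\|\mathbb E\Phi\|_F^2+|\rho|L^4 .$$

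Next, $u_s(W_sx)$ is the conditional expectation of $\Pi^\perp\nabla f(Wx)$ given $W_s$. Jensen's inequality gives $0\preceq\mathbb E\Phi\preceq\Pi^\perp\Gamma\Pi^\perp$. The last matrix has trace at most $L^2$. Its operator norm is at most $L^2/r$, because the $r$ largest eigenvalues have been removed. Therefore $\|\mathbb E\Phi\|_F^2\le L^4/r$. Multiplying by $\rho^2$ and averaging over $x$, $x'$ and $s$ yields
$$\Lambda\le L^4\Big(\frac1{rd}+\nu\Big).$$

*Step 3: information.* Let $D$ consist of the training set and the learner's random seed. The units are i.i.d. given $W$, and $X$ is independent of $W$. Hence
$$I(D;B\mid W_0)=I(D;W\mid W_0)\le I(D;W)\le n\,I(T,Y;W\mid X)\le nb .$$
Lemma 3 now gives (2).

Finally, $\bar F$ is determined by $W_0$, so (2) applies to $g-\bar F$. With $a^2=\mathbb E\|g-\bar F\|^2$,
$$\mathbb E\|g-F\|^2\ge\mathbb E\|F-\bar F\|^2+a^2-2a\sqrt\Delta\ge\mathbb E\|F-\bar F\|^2-\Delta .$$
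This is (3). ∎

The remaining results of this section are proved in Appendix A. They require near-duplicates to be rare:
$$nb\,\nu\le\frac{\varepsilon^2}{64L^4}. \tag{4}$$
Together, (1) and (4) give $\Delta\le\varepsilon$.

**Theorem 4 (A Stretch Keeps Pace with the Black Box).** *Assume Definition 2 and (4). For every black box, the converted stretch of Section 4 has*
$$m=O\Big(\frac1\varepsilon+\frac{L^4b}{\varepsilon^3}\cdot\frac nd\Big)$$
*rows, and*
$$\mathbb E\,e_M\big(f_j(W\cdot)\big)\le R_j+8\varepsilon\qquad\text{for all }j\in\{\pi,0,1,\tau\}.$$

The constant in front of $R_j$ is one, and the stretch uses no outcomes beyond those the black box saw.

**Corollary 5 (Stretching Suffices).** *Consider a sequence of models satisfying Definition 2 with $L,b,\eta$ fixed. Suppose that $n\to\infty$, $n\nu\to0$ and $n=o(d\log n)$. For any black boxes, there are converted stretches with $o(\log n)$ rows and estimation sets of size $N=n^{o(1)}$ for which*
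$$\mathbb E\|\hat\tau-\tau-\beta\|^2\le R_\tau+o(1),\qquad 
\mathbb E\|\beta\|_1\le\frac{\sqrt{R_\pi}}{\eta}\big(\sqrt{R_0}+\sqrt{R_1}\big)+o(1).$$
*In a randomized trial, $\mathbb E\|\hat\tau-\tau\|^2\le R_\tau+o(1)$.*

Direct training competes with all black boxes at once, at the cost of a larger sample.

**Theorem 6 (Direct Training).** *Assume Definition 2, (4) and $Y\in[0,1]$. Train on the matching loss using*
$$n'\ge\varepsilon^{-2}\big(rp\log(2rL/\varepsilon)+K_{2r}\log(2/\varepsilon)\big)$$
*units. There is an absolute constant $C$ such that, for every black box trained on $n$ units,*
$$\sum_{t=0}^1\mathbb E\|\tilde\mu_t-\mu_t\|^2\le\frac{1-\eta}{\eta}(R_0+R_1)+\frac{C\varepsilon}{\eta}.$$

The leading factor is one in a balanced trial. If $n$, $d$ and $p$ are of the same order and $\varepsilon,L,b$ are fixed, then $n'=O(n)$ is enough.

## 6 Limits of Stretching

We now show that the order of the rank in Theorem 4 and the bias term in Corollary 5 are both needed.

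**Theorem 7 (Rank and Confounding Are Real Obstacles).** *Let $X$ be uniform on the sphere and let $p\to\infty$. There is an absolute constant $c>0$ for which the following hold. In both parts, the model satisfies Definition 2 with binary outcomes and $L=1$, and $M$ is any matrix of rank at most $m$, possibly chosen with knowledge of $W$.*

*(a) Suppose $n/p\to\infty$, $n=O(p^{3/2})$ and $m=o(n/p)$. There are balanced trials in which some black box has $R_\tau\to0$, while every estimate of $\tau(x)$ that depends on $x$ only through $Mx$ has risk at least $c-o(1)$.*

*(b) Suppose $m=o(\sqrt p)$. There are observational studies with $\eta=1/4$ and $\tau=0$, so that $R_\tau=0$ is attainable, in which $\mathbb E\|\beta\|_1\ge c-o(1)$.*

**The threshold for logarithmic rank.** For spherical covariates and $n=O(p^{3/2})$, stretches of rank $O(\log p)$ keep pace with every black box in trials when $n=o(p\log p)$. They can fail to do so once $n/(p\log p)\to\infty$. Logarithmic rank is the natural range for matching. If $M$ has $m$ nonzero orthogonal rows, each group lies in one orthant of the stretched space, so a query finds a match with probability at most $N2^{-m}$.

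**Near-duplicates.** The term $\nu$ cannot be removed from Theorem 2. Let $X$ be uniform on the $p$ coordinate vectors, so that $d=p$ and $\nu=1/p$. In a trial with $n=kp$, averaging exact duplicates gives risk $O(1/k)$. For the link used to prove Theorem 7, however, the benchmark in (3) stays bounded away from zero as $q\to\infty$, by the same constant for every fixed $r$.

## 7 Conclusion and Discussion

For Lipschitz response surfaces with Gaussian index coefficients, $n$ noisy observations reveal essentially nothing beyond $O(1+n/d)$ indices, provided near-duplicates are rare. The argument needs no symmetry, independence or density for the covariates. When $n=o(d\log n)$, these indices are few enough to match on. This gives a precise setting in which the conjecture of Parikh, Rudin and Volfovsky holds for trials, and holds up to a product-form bias for observational studies.

The constants are large, and neither procedure in Section 4 is shown to run in polynomial time. It would be useful to know when an efficient black box can be converted efficiently. Another open case is $n\nu$ of order one, where a method may need to combine a low-rank stretch with matching in the full covariate space.

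## Appendix A

**Proof (Theorem 1).** Let $\varrho=L\varepsilon^{-3/2}$. By Markov's inequality, $|MX|\le\varrho\sqrt m$ with probability at least $1-\varepsilon$. The unit cubes that meet this ball lie inside the ball of radius $(\varrho+1)\sqrt m$. The volume of the larger ball is at most $(\sqrt{2\pi e}\,(\varrho+1))^m\le K_m$. So at most $K_m$ groups carry all but $\varepsilon$ of the mass.

For a group $\gamma$ of mass $w_\gamma>0$, let $\bar\pi_\gamma=\mathbb E[\pi\mid\gamma]$ and $a_t(\gamma)=\mathbb E[Y\mid\gamma,T=t]$. Define
$$\beta(\gamma)=a_1(\gamma)-a_0(\gamma)-\mathbb E[\tau\mid\gamma]=\frac{\operatorname{Cov}(\pi,\mu_1\mid\gamma)}{\bar\pi_\gamma}+\frac{\operatorname{Cov}(\pi,\mu_0\mid\gamma)}{1-\bar\pi_\gamma}. \tag{5}$$
Both denominators are at least $\eta$. Cauchy–Schwarz, first within groups and then across groups, gives the bound on $\|\beta\|_1$.

The number $k$ of estimation units in group $\gamma$ and arm $t$ is binomial, with success probability at least $\eta w_\gamma$. Hence $\mathbb E(k+1)^{-1}\le1/(N\eta w_\gamma)$. Given $k$, the group mean $\bar Y_t(\gamma)$ estimates $a_t(\gamma)$ with mean squared error at most $2/k$ if $k\ge1$, and at most $1$ if $k=0$. Both bounds are at most $\min\{2,4/(k+1)\}$. Therefore
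$$\mathbb E\|\bar Y_t-a_t\|^2\le\sum_\gamma w_\gamma\min\Big\{2,\frac4{N\eta w_\gamma}\Big\}\le2\varepsilon+\frac{4K_m}{N\eta}\le6\varepsilon .$$
Finally,
$$\hat\tau-\tau-\beta=\big(\mathbb E[\tau\mid\gamma]-\tau\big)+(\bar Y_1-a_1)-(\bar Y_0-a_0).$$
The first term has squared norm $e_M(\tau)$ and is orthogonal to the other two. Together they contribute at most $24\varepsilon$. ∎

**Lemma 8 (Rounding the Leading Indices).** *In the setting of Definition 4, there are a deterministic $S\in\mathbb R^{r\times q}$ with $\|S\|_F^2\le rL^2/\varepsilon$ and a function $c$ on $\mathbb Z^r$, with values between $\inf f$ and $\sup f$, such that $S=S\Pi$ and*
$$\mathbb E\big(\bar f(Z)-c(\lfloor SZ\rfloor)\big)^2\le\varepsilon .$$

**Proof (Lemma 8).** Let $h=\sqrt\varepsilon/L$. Take the rows of $S$ to be an orthonormal basis of the range of $\Pi$, divided by $h$, with zero rows added if $r>q$. Let $c$ be the conditional mean of $\bar f(Z)$ given $\lfloor SZ\rfloor$.

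Consider a unimodal density $w$ on an interval of length $h$, with mode $y_0$. For a Lipschitz function $u$,
$$(u(y)-u(y_0))^2\le h\,\Big|\int_{y_0}^yu'(t)^2\,dt\Big| .$$
Also $w(y)\le w(t)$ for $t$ between $y_0$ and $y$. Integrating against $w$ gives $\operatorname{Var}_w(u)\le h^2\,\mathbb E_w(u')^2$.

Given $\lfloor SZ\rfloor$, the coordinates of $\Pi Z$ in the chosen basis are independent and have densities of this kind. By tensorization of variance, the error is at most $h^2\,\mathbb E|\nabla\bar f(Z)|^2\le h^2L^2=\varepsilon$. ∎

**Proof (Theorem 4).** The number of rows follows from (1). Fix one link $f$, with fitted function $g$ and risk $R$. Take $S$ and $c$ from Lemma 8, and put $A=SW$.

Since $\mathbb E|AX|^2\le rL^2/\varepsilon$, Markov's inequality shows that $A$ meets the moment condition in the definition of $\mathcal H$ with probability at least $1-\varepsilon$. Let $\phi=c(\lfloor A\cdot\rfloor)$ on that event and $\phi=0$ otherwise. Then $\phi\in\mathcal H$ always. Because $Wx$ is standard normal for each $x$, Lemma 8 gives $\mathbb E\|\bar F-\phi\|^2\le2\varepsilon$.

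The projection $\hat g$ satisfies $\langle g-\hat g,\phi-\hat g\rangle\le0$. Hence
$$\|F-\hat g\|^2-\|F-g\|^2=2\langle F-\hat g,g-\hat g\rangle-\|g-\hat g\|^2\le2\langle F-\phi,g-\hat g\rangle-\|g-\hat g\|^2 .$$
Write $F-\phi=(F-\bar F)+(\bar F-\phi)$, and put $a^2=\mathbb E\|g-\hat g\|^2$. The function $g-\hat g$ is computed from the black box's output, so (2) applies to the first part, with $\Delta\le\varepsilon$. Cauchy–Schwarz applies to the second part. We obtain
$$\mathbb E\|F-\hat g\|^2-R\le2a\big(\sqrt\varepsilon+\sqrt{2\varepsilon}\big)-a^2\le(1+\sqrt2)^2\varepsilon\le6\varepsilon .$$

All functions involved are bounded by one. Moving $\hat g$ by at most $\varepsilon/4$ in step 2 of the conversion thus adds at most $\varepsilon$ to the squared error.

Step 3 is Maurey's sampling argument (see Barron, 1993). The average $\tilde g$ of the sampled functions is conditionally unbiased for the convex combination, and its pointwise variance is at most $\varepsilon$. Thus $\mathbb E\|F-\tilde g\|^2\le R+8\varepsilon$. Since $\tilde g$ is a function of $\lfloor Mx\rfloor$, we have $e_M(F)\le\|F-\tilde g\|^2$. ∎

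**Proof (Corollary 5).** For each fixed $\varepsilon$, condition (4) holds eventually, $m=o(\log n)$, and $\log(K_m/(\eta\varepsilon))=o(\log n)$. These statements remain true if $\varepsilon\to0$ slowly enough. Apply Theorem 1 conditionally on $W$ and $M$, and average using Theorem 4. For the bias, use
$$\mathbb E\sqrt{e_M(\pi)\,e_M(\mu_t)}\le\sqrt{(R_\pi+8\varepsilon)(R_t+8\varepsilon)}$$
and the fact that all risks are at most $4$. ∎

**Proof (Theorem 6).** The procedure is least squares over a class $\mathcal F$. A member of $\mathcal F$ chooses $A\in\mathbb R^{2r\times p}$ and assigns a value in $[0,1]$ to each arm in each of at most $K_{2r}+1$ groups.

*Approximation.* Apply Lemma 8 to $f_0$ and $f_1$, obtaining $(S_0,c_0)$ and $(S_1,c_1)$. Let $A$ stack $S_0W$ and $S_1W$. Let $\phi_t=c_t(\lfloor S_tW\cdot\rfloor)$ outside the merged group and $\phi_t=0$ on it. By Markov's inequality, the merged group has expected mass at most $\varepsilon$. The variable $f_t(Z)-\bar f_t(Z)$ is orthogonal to every function of $S_tZ$. With (3), this gives
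$$\mathbb E\|\phi_t-\mu_t\|^2\le\mathbb E\big(f_t(Z)-\bar f_t(Z)\big)^2+2\varepsilon\le R_t+3\varepsilon .$$

*Estimation.* Let $\ell=\lceil L\varepsilon^{-3/2}\sqrt{2r}\rceil+2$. The group of $x$ is determined by the indicators $\mathbb 1\{a^\top x\ge j\}$, where $a$ runs over the rows of $A$ and $j$ over the integers with $|j|\le\ell$. On $n'$ units, one row produces at most $(en'(2\ell+1)/p)^p$ patterns, by the usual count for halfspaces in $\mathbb R^p$.

Rounding the fitted values down to multiples of $\varepsilon$ changes each loss by at most $2\varepsilon$. After rounding, the logarithm of the number of distinct loss vectors is at most
$$2rp\log\frac{en'(2\ell+1)}p+2(K_{2r}+1)\log\frac2\varepsilon\le C\varepsilon^2n' .$$
By symmetrization and the maximal inequality for finitely many Rademacher sums, the expected largest gap between empirical and population loss over $\mathcal F$ is at most $C\varepsilon$, for every $W$.

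Write $\pi_1=\pi$ and $\pi_0=1-\pi$. Up to a constant, the population loss of $(\phi_0,\phi_1)$ is $\sum_t\mathbb E_X[\pi_t(\phi_t-\mu_t)^2]$, and the same formula holds for $(\tilde\mu_0,\tilde\mu_1)$. Since $\eta\le\pi_t\le1-\eta$,
$$\eta\sum_t\mathbb E\|\tilde\mu_t-\mu_t\|^2\le(1-\eta)(R_0+R_1+6\varepsilon)+C\varepsilon .$$
Dividing by $\eta$ completes the proof. ∎

**Proof (Theorem 7).** Choose $q\to\infty$ with $m=o(q)$ and $q=o(\sqrt p)$. In part (a), also require $q=o(n/p)$. Define
$$\varphi(u)=\sin u-e^{-1/2}u,\qquad f(z)=\sin\Big(q^{-1/2}\sum_{j=1}^q\varphi(z_j)\Big).$$
This function is odd and $2$-Lipschitz. By the central limit theorem, $\mathbb Ef(Z)^2$ tends to a constant $v>0$. The variables $\varphi'(Z_j)$ are independent and centered, with variance at most one. So for every unit vector $a$,
$$a^\top\Gamma a\le\frac1q\,\mathbb E\Big(\sum_ja_j\varphi'(Z_j)\Big)^2\le\frac1q .$$
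In particular, the Gaussian Poincaré inequality gives $\mathbb E\bar f(Z)^2\le r/q$, which justifies the remark on near-duplicates in Section 6.

*Low-rank functions miss $F$.* Write $X=G/|G|$ with $G\sim N(0,I_p)$. Let $O\in\mathbb R^{q\times p}$ be the polar factor of $W$, which has orthonormal rows, and set $F^*(G)=f(OG)$. We have
$$\mathbb E\Big|WX-\frac{WG}{\sqrt p}\Big|^2\le\frac{2q}p,\qquad 
\mathbb E\Big\|\frac W{\sqrt p}-O\Big\|_F^2\le\mathbb E\Big\|\frac{WW^\top}p-I\Big\|_F^2=\frac{q(q+1)}p .$$
Hence $\mathbb E(F(X)-F^*(G))^2\to0$.

Condition on $W$ and $M$, and let $P$ project onto the row space of $M$. Then $MX$ is a function of $PG$ and $\xi=|G-PG|$, which are independent. The function $\mathbb E[F^*\mid PG,\xi]$ is odd in $PG$ for each value of $\xi$. The Gaussian Poincaré inequality in $PG$, followed by Jensen's inequality, gives
$$\mathbb E\big(\mathbb E[F^*\mid PG,\xi]\big)^2\le\mathbb E|P\nabla F^*|^2=\operatorname{tr}(PO^\top\Gamma O)\le m/q .$$
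Conditional expectation is a contraction, and $\mathbb E\|F\|^2\to v$. Averaging over $W$ and $M$, we conclude that
$$\mathbb E\min_\psi\|F-\psi(M\cdot)\|^2\to v. \tag{6}$$

*Part (a).* Take $f_\pi=f_0=1/2$ and $f_1=(1+f)/2$, so that $\tau=F/2$. By (6), every function of $Mx$ has risk at least $v/4-o(1)$.

For the black box, we use the progressive mixture bound (see Audibert, 2009). Suppose responses and predictors lie in $[-1,1]$, and fix a prior on the predictors. Then there is a data-dependent mixture of the predictors whose expected excess squared risk is at most
$$\int(\text{excess risk})\,dQ+\frac{8\,\mathrm{KL}(Q\,\|\,\text{prior})}{n+1}$$
for every distribution $Q$.

Apply this conditionally on $W$, with response $2Y-1$, predictors $(x,t)\mapsto tf(W'x)$, and the standard Gaussian prior on $W'$. Take $Q=N(aW,(1-a^2)I)$ for $a\in(0,1)$. The divergence has mean $\frac{qp}2\log\frac1{1-a^2}$ over $W$. For each $x$, the vectors $Wx$ and $W'x$ are standard normal with correlation $a$. The Hermite expansion and the inequality $1-a^k\le k(1-a)$ give
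$$\mathbb E\big(f(Wx)-f(W'x)\big)^2\le2(1-a)\,\mathbb E|\nabla f(Z)|^2\le8(1-a).$$
The mixture has the form $t\,g(x)$, and its excess risk is $\|g-F\|^2/2$. Therefore
$$\mathbb E\|g-F\|^2\le8(1-a)+\frac{8qp}{n+1}\log\frac1{1-a^2}.$$
Since $qp=o(n)$ and $a$ is arbitrary, $g_\tau=g/2$ has $R_\tau\to0$.

*Part (b).* Take $f_\pi=1/2+f/4$ and $f_0=f_1=(1+f)/2$. By (5),
$$\beta(\gamma)=\frac{\operatorname{Var}(F\mid\gamma)}{8\,\bar\pi_\gamma(1-\bar\pi_\gamma)}\ge\frac12\operatorname{Var}(F\mid\gamma).$$
By (6), $\mathbb E\|\beta\|_1\ge v/2-o(1)$. Both parts therefore hold with $c=v/4$. ∎
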